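# Optimal Video Streaming to One Client over a Multi-Hop Fading Route with Finite Buffers Is EXP-Complete

Claude

*Autonomous unpublished manuscript*

**Abstract.** One video client is served over a fixed route of $H$ wireless hops, with finite relay buffers, Markov fading and power control. We prove that it is EXP-complete to decide whether a given average power suffices for streaming without outages. This holds with one-packet relay buffers, lossless links, no contention between links, and periodic channels on every hop but the last. On such routes the worst-case running time is $2^{\Theta(H)}$, up to polynomial factors, with no complexity assumption. When power is priced, optimal stationary policies have no polynomial-size circuits in the worst case, unless all of EXP does. With PSPACE in place of EXP, this persists under exponentially small perturbations that make the links lossy and the channels aperiodic. When outage periods are penalized, approximating the optimal priced cost to inverse-polynomial accuracy is PSPACE-hard.

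## I. Introduction

The Quality of Experience (QoE) of a video stream depends on how long and how often playback stalls. Singh and Kumar [1], [2] optimize it under an average power constraint. A price on power splits their problem into one small Markov Decision Process (MDP) per client, for which they derive a threshold policy. They remark in [1] that the results extend to multi-hop networks, without specifying a model. Pricing still separates clients that share only a power budget. The remaining question is whether one client on one route is tractable.

There are reasons to hope so. Multi-hop scheduling with deadlines and average constraints decomposes packet by packet [3]. Tandem queues have monotone optimal policies [4], [5]. Uncapacitated serial inventory systems decompose stage by stage, even in a Markov environment [6], [7]. Large buffers permit explicit near-optimal control in related models [8]–[10].

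We show that with finite relay buffers the answer is no. In the worst case, solving the full MDP is the best exact method, up to the constant in the exponent (Theorem 1). One decision of an optimal policy can encode any computation of length $2^{O(n)}$ on $O(n)$ hops (Theorem 2). The penalty on outage periods used in [1] makes even approximation hard (Theorem 3). Theorem 4 treats lossy links and aperiodic channels.

The closest earlier result is the EXP-completeness of queueing network control, due to Papadimitriou and Tsitsiklis [11]. Their networks have many job classes competing for servers. Single-location inventory control is #P-hard when quantities are written in binary [12]. We know of no earlier exponential lower bound for a single line of identical packets.

A line presents two obstacles. It has no contention with which to pose a choice between two alternatives, and each link touches only its neighbours. We overcome the first by computing with optimal stopping alone. We overcome the second with rare bursts on the last hop, whose expected cost couples any two chosen links.

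We borrow the encoding of circuits in MDPs [13], succinct circuits [14], dual-rail logic [15], and the geometrically decreasing weights used for maximum flow in [16].

## II. System Description

Links $1,\dots,H$ lead from a server, which always has packets, through $H-1$ relays with finite buffers, to the client. Link $H$ is the *last hop*. The others form the *backhaul*.

The channel of link $e$ is a finite Markov chain $c_e(t)$, and these chains are independent. A controller observes all channels and buffers. In each slot it gives each link a power $E$ from a finite set containing $0$. Transmissions succeed independently, with probability $P_e(c_e,E)$, which is nondecreasing in $E$ and zero at $E=0$. A success moves one packet if, at the start of the slot, the sender has a packet and the receiver has room. Packets are never dropped.

The client is that of [1]. A packet plays for $T$ slots, and the stored play time is $l(t)\in\{0,\dots,B\}$. The client has room when $l(t)\le B-T+1$, and
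$$l(t+1)=(l(t)-1)^+ +T\cdot 1\{\text{delivery in slot }t\}.$$
The outage indicator is $O(t)=1\{l(t)=0\}$. We need only one video quality, with no quality penalty.

**Definition 1.** A route is *simple* if:

- each relay holds at most one packet;
- there are at most four nonzero power levels, and every success probability is $0$ or $1$;
- the backhaul channels are deterministic cycles of a common length;
- in each slot, at most one link can succeed at any power.

The last condition makes interference and half-duplex constraints irrelevant.

## III. Problem Formulation

Let $\mathrm{Out}(t)$, $\mathrm{Per}(t)$ and $\mathrm{En}(t)$ be the number of outage slots, the number of outage periods, and the total energy in the first $t$ slots. For a penalty $\lambda_O\ge0$, the *Primal MDP* is
$$\text{minimize }\ \limsup_{t\to\infty}\frac1t\mathbb E[\mathrm{Out}(t)+\lambda_O\mathrm{Per}(t)]\quad\text{subject to }\ \limsup_{t\to\infty}\frac1t\mathbb E[\mathrm{En}(t)]\le\bar E .$$
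The *priced problem* drops the constraint and adds $\lambda_E\mathrm{En}(t)$ to the cost. For $H=1$ it is the single-client problem of [1].

An instance lists the chains, the rational parameters and the initial state. Buffer sizes and $T$ are written in unary.

Throughout, $\mathcal L$ is a language decidable in time $2^{O(n)}$, and $z$ is a word of length $n$. We reduce the question whether $z\in\mathcal L$ to a stopping problem, then to a problem about coupled switches, and finally to a route. We write poly for any quantity bounded by a polynomial in $n$.

## IV. The Stopping Problem

A *stopping problem* has a set of $k$-bit states and two successor maps $f_0,f_1$, one of which is selected by a fair coin. A state is either *forced*, with a cost $r(x)\in\{-1,0,1\}$, or *free*, with $r(x)=0$. Exactly one of its first four bits is $1$, and that bit names its type.

For $\gamma\in(0,1)$, the value $V$ is the unique solution of
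$$V(x)=\begin{cases}r(x)+\frac\gamma2\,[V(f_0x)+V(f_1x)],&x\text{ forced},\\[2pt] \min\{0,\ \frac\gamma2\,[V(f_0x)+V(f_1x)]\},&x\text{ free}.\end{cases}\tag{1}$$

The computation table of a machine for $\mathcal L$ is a circuit, with constant inputs, that outputs true exactly when $z\in\mathcal L$. Its gates have names of $O(n)$ bits. The type and predecessors of a gate are computable from $z$ and its name in polynomial time and linear space. The depth is less than some $D=2^{O(n)}$. For the language of true quantified Boolean formulas, expanding the quantifiers gives such a circuit with $D=O(n)$.

**Lemma 1.** *In time poly one can construct a stopping problem with $k=O(n)$, whose successor maps are given by layered circuits of width $O(n)$, such that:*

*(a) For each $z$ there is an explicit state $x_z$ with $|V(x_z)|=(\gamma/2)^{2D}$ for every $\gamma$. Moreover, $V(x_z)<0$ exactly when $z\in\mathcal L$.*

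*(b) From a state $x_*$, $n$ forced steps with coin outcomes $z$ lead to a free state whose two successors are both $x_z$.*

*Proof.* Code true as $1$ and false as $-1$. A *literal* is a gate or its negation. Add a gate $\top=\top\wedge\top$. By De Morgan's laws, every literal $\ell$ is the AND or the OR of two literals.

Put $v_0=1$ on gates and $v_0=-1$ on their negations. Obtain $v_t$ from $v_{t-1}$ by updating all literals at once. Then $v_t(\bar\ell)=-v_t(\ell)$, $v_t(\top)=1$, and $v_D$ gives the correct values.

For $a,b\in\{-1,1\}$,
$$a\wedge b=a+\min\{0,b-a\},\qquad a\vee b=1+\min\{0,a+b\}.\tag{2}$$
We use an absorbing sink and states $[t,\ell]$ for $0\le t\le D$, which also carry $z$. The state $[0,\ell]$ is forced, costs $v_0(\ell)$, and leads to the sink. All other costs are zero. For $t\ge1$, the state $[t,\ell]$ is forced and has two auxiliary successors, one forced and one free. Their successors are as follows.

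| $\ell$ | Forced auxiliary state | Free auxiliary state |
|---|---|---|
| $a\wedge b$ | $[t-1,a]$ and the sink | $[t-1,b]$ and $[t-1,\bar a]$ |
| $a\vee b$ | $[t-1,\top]$ and the sink | $[t-1,a]$ and $[t-1,b]$ |

By (1), (2) and induction, $V([t,\ell])=(\gamma/2)^{2t}v_t(\ell)$. Take $x_z=[D,\ell]$ with $\ell$ the negated output. For (b), add states that record $n$ coins, followed by the required free states.

The successor maps run in polynomial time and linear space. Their computation tables are therefore layered circuits of polynomial depth and linear width. ∎

## V. The Switch Problem

A *switch problem* has $m$ switches, a discount factor $\beta$, and an explicitly listed Markov chain $\omega_0,\omega_1,\dots$. At each stage the controller sees $\omega$ and replaces the old setting $b\in\{0,1\}^m$ by any new setting $b'$. It pays
$$g_\omega(b,b')=\sum_j b'_j\Big(h_j(\omega)-\sum_i w_{ij}(\omega)b_i\Big),\qquad w_{ij}\ge0.\tag{3}$$
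We call the bracket the *coefficient* of switch $j$. The sign of $w$ means that switches can only encourage each other. Let $G^*$ be the least expected discounted cost.

**Lemma 2.** *Given the problem of Lemma 1 and a state $x_0$, one can construct in time poly an integer $R$ and a switch problem with*
$$m=O(n),\quad \beta=\tfrac1{100m},\quad h_j\in[-1,3],\quad w_{ij}\in[0,5],\quad w(\omega_0)=0,$$
*such that, for $\gamma=\beta^R$:*

*(a) $G^*=-k-\beta(k+4)+\beta V(x_0)$.*

*(b) Let $x_0=x_*$ and $\delta=2^{-n}\beta^{nR+1}\gamma(\gamma/2)^{2D}$. Any deterministic strategy costing less than $G^*+\delta$ turns on a designated switch at stage $nR+1$, after coins $z$, exactly when $z\in\mathcal L$.*

*Proof.* Represent a bit by two switches, its *rails*, which hold the bit and its complement. Unused switches have coefficient $1$. Stage $0$ gives coefficient $-1$ to the $k$ rails that are on in the code of $x_0$, and coefficient $1$ to the rest.

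The chain then repeats a block of $R$ stages, which simulates one step from a state $x$.

*First stage.* Each rail is copied by a switch with coefficient $1-2b_i$. Let $\varphi=1$ if $x$ is forced and $\varphi=0$ otherwise, so that $\varphi$ is a sum of three type bits. The designated switch, called *go*, has coefficient $\theta-2\varphi$, with $\theta\in(0,1)$ chosen below. One further switch has $h=1$ and weight $5-r-2\varphi$ on the bit of each type $(r,\varphi)$. On the code of $x$, its coefficient is $r(x)+2\varphi-4\le-1$.

*Second stage.* The chain draws a fair coin $c$ and keeps it for the rest of the block. Each rail is copied by a switch with coefficient $3-2b_i-2b_{\rm go}$.

*Remaining stages.* These evaluate $f_c$, at two stages per layer. Pad the two circuits so that their layers have equal sizes.

For a gate with two inputs, first use four switches with coefficients $3-2b_i-2b_{i'}$, one for each choice of a rail from each input. Exactly one of the four has coefficient $-1$. Next, give each output rail coefficient $1$ minus twice the sum of those of the four switches that imply it. Exactly one output rail has coefficient $-1$. All other coefficients are at least $1$.

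Put $n_1=k+4$ and $n_2=k$. For $i\ge3$, let $n_i$ be the number of gates handled in the $i$-th stage. Take $m$ large enough for all stages, with $m\ge k+4$, and set
$$\theta=\sum_{i=2}^R\beta^{i-1}n_i+\beta^Rn_1\le2\beta m<1.$$

For arbitrary settings, every coefficient has absolute value at most $13$. So every value function is bounded in absolute value by $26m$, and flipping one switch changes the discounted future cost by at most $52\beta m<2/3$. An optimal action therefore turns on each switch with coefficient at most $-1$ and turns off each switch with coefficient at least $1$. Any violation loses at least $1/3$.

On a valid code, the only open choice is thus the go switch at a free state. If go is off, the next stage turns everything off. The all-off setting has value zero: the only switch not forced off afterwards is go, which costs $\theta>0$ and alone triggers nothing.

Write the value at the start of a block, on the code of $x$, as $W(x)-n_1$. With go on, the first stage costs $\theta+r(x)-n_1$ and the $i$-th costs $-n_i$. By the choice of $\theta$, this option has value
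$$-n_1+r(x)+\tfrac\gamma2[W(f_0x)+W(f_1x)].$$
At a free state, leaving go off has value $-n_1$. Hence $W$ solves (1), so $W=V$. Adding stage $0$ gives (a).

The excess cost of a strategy is the expected discounted sum of its one-step losses in the Bellman equation. Along coins $z$, a first error at or before stage $nR+1$ loses at least $\min\{1/3,\gamma|V(x_z)|\}=\gamma(\gamma/2)^{2D}$. Its weight in the sum is at least $2^{-n}\beta^{nR+1}$. This gives (b). ∎

## VI. Embedding the Switches in a Route

The route consists of $K=2m+2$ *cells*, numbered from the client. A cell is two consecutive relays joined by its *inner link*. The relay nearer the server is its *rear*, and the other is its *front*. *Outer link* $j$ leaves the front of cell $j$, and outer link $K+1$ leaves the server. Thus outer link $1$ is the last hop, and $H=2K+1=O(n)$.

A cell with one packet stores the bit $0$ if the packet is at the rear, and $1$ if it is at the front. Cells $1,\dots,m$ form the *near bank*, and cells $m+2,\dots,2m+1$ form the *far bank*. Each bank has one cell per switch. Set
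$$U=10m^2,\qquad \kappa=5U,\qquad M_0=\kappa H^2,\qquad M=M_0+\kappa(2K-1),$$
$$\varepsilon=U/M_0,\qquad p=4+(1+\beta)\kappa\varepsilon .$$

A slot *offers* a link at *surcharge* $s$ if that link succeeds exactly at powers at least $1+s$, and all other links fail. The nonzero power levels are $1$, $1+p$, $1+\kappa$ and $1+M$.

### A. The periodic schedule

A period consists of two stages, and we take the play time $T$ to be its length. In the first stage the near bank is *new* and the far bank is *old*. In the second the roles are reversed. A stage has three parts.

1. *Shift.* The first stage offers inner links $1,\dots,m+1$ and then outer links $1,\dots,m+1$. The second offers inner links $m+2,\dots,K$ and then outer links $m+2,\dots,K+1$. There is no surcharge.
2. *Write.* The inner links of the new bank are offered at surcharge $p$.
3. *Windows.* There is one window for each set $S$ that is empty, or is one new cell, or is one old and one new cell.

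Start with a packet at the rear of every cell, and use every shift slot in which a packet can move. Each shift then advances the packets concerned by one cell, resets the new bank to $0$, and preserves the old bank. One packet is delivered per period. Using a write slot sets a bit to $1$.

During the windows every cell then holds one packet, except cell $m+1$ in the first stage. So there are $\nu=K-1$ or $\nu=K$ packets. Occupied cells outside the banks have bit $0$. Rank these cells and their packets $1,\dots,\nu$ from the client.

A window consists of $\nu$ *rounds*. A round gives one slot to each of links $2,\dots,H$ in order, so it can carry a packet along an empty path to the client. Backhaul links are offered at surcharge $\kappa$, with one exception: the inner link of a cell in $S$ of rank $\rho$ is not offered in rounds $1,\dots,\rho$. The last hop is offered, without surcharge, only if the window is *live*.

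### B. The last hop

Give window $S$ a weight $u_S(\omega)$ as follows. For old cell $i$ and new cell $j$, it is $w_{ij}(\omega)$. For new cell $j$ alone, it is $4-h_j(\omega)$. Choose $u_\emptyset\ge0$ so that the weights sum to $U$.

The last hop's channel runs through independent *cycles*, each with three phases.

1. *Rest.* For $H$ periods no window is live.
2. *Play.* The channel state displays $\omega_0,\omega_1,\dots$, one per stage. In a stage, window $S$ is the live one with probability $u_S(\omega)/M_0$. This is revealed only when that window starts, and it ends the play. If no window is live, play continues with probability $\beta/(1-\varepsilon)$.
3. *Recovery.* The current period is completed. If a window was live, $\nu$ more periods follow. In the first $\nu-1$ of them the last hop is not offered. In the final one its shift slot has surcharge $M$, and we call this the *make-up slot*.

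Stage $t$ of the play is reached with probability $\beta^t$, independently of the sequence $\omega$. The channel is a Markov chain with poly states, and the route is simple. The mean cycle length $\tau$ is at most poly, as is the expected remaining length of a cycle from any channel state.

### C. The loss in a cycle

Call a last-hop slot *due* if it is offered without surcharge. The *loss* of a policy is the sum of its backhaul surcharges, plus $M$ for each due slot without a delivery. Lemma 5 will convert loss into power.

Let $\chi_S=1$ if all cells of $S$ have bit $1$, and $\chi_S=0$ otherwise. An *honest* policy uses the shifts as above, chooses its writes freely, and ignores windows that are not live. In a live window it acts as follows.

- If $\chi_S=1$, round $\rho$ carries packet $\rho$ to the client.
- If $\chi_S=0$, round $\rho+1$ carries packet $\rho$, for $\rho<\nu$. Packet $\nu$ travels by shifts and is delivered in the make-up slot.

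All links needed for these moves are offered. New packets keep entering by shifts, so every cell is occupied again when recovery ends.

One configuration is *behind* another if, for every link, it has no more packets between that link and the client.

**Lemma 3.** *Suppose window $S$ is live, and the honest configuration has old bits $b$ and new bits $b'$. Let $A$ be the sum of $2j-1$ over its occupied cells $j$, and let $|b|$ count ones. The honest loss in the window is*
$$\kappa(A-|b|-|b'|)+M_0(1-\chi_S)\ \le\ 2M_0.\tag{4}$$
*From any configuration behind this one, every policy loses at least as much.*

*Proof.* Let $d_\rho$ be the number of backhaul links ahead of packet $\rho$. For a packet in cell $j$, this is $2j-1$ minus its bit. Delivering $y$ packets, from this configuration or one behind it, loses at least
$$M(\nu-y)+\kappa\sum_{\rho\le y}d_\rho .$$
This decreases in $y$, because $M\ge\kappa H$.

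If a cell of $S$ of rank $\rho$ has bit $0$, at most $\rho-1$ packets are past its inner link, and that link is offered $\nu-\rho$ times. Hence $y\le\nu-1+\chi_S$. The honest policy attains the resulting bound. Since $M-\kappa d_\nu=M_0$, the bound equals the left side of (4). Finally, $A\le K^2$ gives the inequality in (4). ∎

**Lemma 4.** *There is a rational $C_0$, computable in time poly, such that $\Lambda^*=C_0+G^*$ has these properties.*

*(a) From any state at the start of a cycle, every policy has expected cycle loss at least $\Lambda^*$. An honest policy attains $\Lambda^*$ in every cycle.*

*(b) Let $x_0=x_*$. A deterministic policy with expected cycle loss below $\Lambda^*+\delta$ uses the write slot of the go switch at stage $nR+1$, after coins $z$, exactly when $z\in\mathcal L$.*

*Proof.* Consider an honest policy first. By (4), its expected loss in a stage of play is
$$p|b'|+\kappa\varepsilon(A-|b|-|b'|)+\sum_Su_S(1-\chi_S).$$
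Charge the term $-\kappa\varepsilon|b|$ to the previous stage, where it acquires a factor $\beta$. By the choice of $p$ and of the weights, the stage loss becomes
$$g_\omega(b,b')+\kappa\varepsilon A+U-u_\emptyset(\omega).$$
Let $C_0$ be the expected discounted sum of the last three terms. It does not depend on the policy, and it is found by solving a linear system of size poly.

A write outside the play costs $p$ and saves at most $\kappa\varepsilon<p$, since $w(\omega_0)=0$. So the least honest expected loss is $\Lambda^*$.

Now take any policy and any starting configuration. During rest or play, and outside a live window, call each of the following a *foul*: moving a packet in a window, or missing a due slot. A foul loses at least $\kappa=5U$.

Run an honest *shadow* on the same channel path, starting with a packet at the rear of every cell. It copies the policy's writes until the first foul or the end of play, and makes none afterwards. At a foul, the conditional probability of a later live window in the cycle is at most $2\varepsilon$. By (4), the shadow's expected remaining loss is then at most $4\varepsilon M_0=4U$.

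We claim that, absent a foul, the real configuration is behind the shadow's throughout the play, up to the start of any live window. Let $Y_e$ be the number of deliveries in this cycle plus the number of packets between link $e$ and the client. Define $\hat Y_e$ likewise for the shadow. Each increases only when its link is crossed, and $Y_H=\hat Y_H$.

Suppose $Y_{e+1}\le\hat Y_{e+1}$ from the start of some period on. Just after any shift slot of link $e$, or any write slot of link $e$ that is used, the shadow has a packet in the relay following $e$. At those times
$$Y_e\le Y_{e+1}+1\le\hat Y_{e+1}+1=\hat Y_e .$$
Between those times $Y_e$ is constant. Link $e$ has a shift slot in every period, so $Y_e\le\hat Y_e$ from the next period on. Rest lasts $H$ periods, and the claim follows by induction.

Lemma 3 now shows that the policy's expected loss is at least the shadow's plus $U\Pr(\text{foul})$. This proves (a).

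For (b), a foul on the path with coins $z$, before the decision, would have probability at least $2^{-n}\beta^{nR+1}>\delta$. So there is no such foul. The shadow's strategy costs less than $G^*+\delta$, and Lemma 2(b) applies. ∎

## VII. Complexity of the Primal MDP

Take $B=(K+4)T$ and $l(0)=2T$. Start at the beginning of a cycle, with a packet at the rear of every cell. Put
$$\mu=\frac{H+M}{T},\qquad E^*=\frac HT+\frac{\Lambda^*}{\tau}.$$

**Lemma 5.** *Every policy satisfies*
$$\mathbb E[\mathrm{En}(t)+\mu\,\mathrm{Out}(t)]\ge E^*t-\mathrm{poly}.\tag{5}$$
*If its conditional expected loss is at least $\Lambda^*+\delta$ in every cycle, (5) holds with $E^*+\delta/\tau$ in place of $E^*$. The best honest policy has no outage, and $\mathbb E[\mathrm{En}(t)]\le E^*t+\mathrm{poly}$.*

*Proof.* Let $N(t)$ count deliveries and $F(t)$ count due slots. Up to errors of size poly, uniformly in $t$:

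- there are $HN(t)$ link crossings;
- $TN(t)=t-\mathrm{Out}(t)$;
- $F(t)=t/T$, since a live window adds $\nu$ due slots and its recovery removes $\nu$.

The surcharges, including those of make-up slots, total $\mathrm{Loss}(t)+M(N(t)-F(t))$. Therefore
$$\mathrm{En}(t)+\mu\,\mathrm{Out}(t)\ge Ht/T+\mathrm{Loss}(t)-\mathrm{poly}.$$
The two sides agree up to poly if no power is wasted.

By Wald's identity, the expected number of cycles begun by time $t$ is within poly of $t/\tau$. The unfinished part of the last cycle has expected loss at most poly. Summing the conditional expected cycle losses gives the three bounds.

An honest policy delivers each packet no later than it would by shifts alone, and it is never more than $K$ packets ahead. Hence $T<l(t)\le(K+3)T$. The client always has room and never stalls. ∎

**Theorem 1.** *Fix a rational $\lambda_O\ge0$. Consider deciding whether the Primal MDP has value zero, and deciding whether the priced problem has value at most a given rational.*

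*(a) Both problems are EXP-complete, even on simple routes.*

*(b) On simple routes of input length $I$, both are decidable in time $2^{O(H)}I^{O(1)}$. There is a constant $c>0$ such that no deterministic algorithm decides either in time $2^{cH}I^{O(1)}$.*

*Proof.* A finite average-cost MDP, with average constraints and a given initial state, is solved by a linear program of size polynomial in its numbers of states and actions [17]. These numbers are at most exponential in $I$. On a simple route, the reachable states and the actions number $2^{O(H)}I^{O(1)}$. This gives the upper bounds.

Given $z$, build the route with $x_0=x_z$ and set
$$\bar E=\frac HT+\frac{C_0-k-\beta(k+4)}{\tau}.$$
This number is computable in time poly. By Lemma 2(a), $E^*-\bar E=\beta V(x_z)/\tau$. So $E^*<\bar E$ if $z\in\mathcal L$, and $E^*>\bar E$ otherwise.

By Lemma 5, the Primal MDP has value zero in the first case and at least $(E^*-\bar E)/\mu>0$ in the second. With $\lambda_E=1/\mu$, the priced problem has value $E^*/\mu$, which we compare with $\bar E/\mu$. Padding reduces any language in EXP to one decidable in time $2^{O(n)}$. This proves (a).

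By the time hierarchy theorem [18], we may choose $\mathcal L$ that is not decidable in time $O(2^n)$. The reduction has $H\le C_1n$ for a constant $C_1$, and $I\le\mathrm{poly}$. Taking $c=1/(2C_1)$ proves (b). ∎

In particular, no deterministic polynomial-time algorithm approximates the value of the Primal MDP within any finite factor.

One might still hope that an optimal policy, once found, is easy to store and run, as a threshold rule is. The next theorem addresses this. We regard a deterministic stationary policy as a Boolean function from encoded states to encoded powers.

**Theorem 2.** *For every $\mathcal L$ decidable in time $2^{O(n)}$ and every $n$, there is a simple route, of size poly and with $O(n)$ hops, and a price $\lambda_E$ with the following property. If an optimal deterministic stationary policy for the priced problem has a circuit of size $s\ge1$, then $\mathcal L\cap\{0,1\}^n$ has a circuit of size $s\cdot\mathrm{poly}$.*

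*Consequently, optimal policies do not have polynomial-size circuits on all simple routes unless $\mathrm{EXP}\subseteq\mathrm{P/poly}$.*

*Proof.* Take $x_0=x_*$ and $\lambda_E=1/\mu$, and let $\pi$ be such a policy. There is a state at the start of a cycle from which $\pi$ has expected cycle loss below $\Lambda^*+\delta$. Otherwise Lemma 5 would contradict optimality.

Hard-wire that state. On input $z$, simulate $\pi$ along the channel path with coins $z$ on which play reaches stage $nR+1$. This takes poly slots, and the buffers evolve deterministically. By Lemma 4(b), the use of one write slot decides whether $z\in\mathcal L$. The last statement follows by padding. ∎

## VIII. Outage Periods and Approximation

The gap $|E^*-\bar E|$ above is doubly exponentially small. A penalty on outage periods allows a much larger gap, because it lets a window test the OR of two bits.

**Theorem 3.** *Consider the priced problem on simple routes with $B=T=\lambda_O$. Unless $\mathrm P=\mathrm{PSPACE}$, no algorithm finds its value to additive error $\alpha$, or within a factor $1+\alpha$, in time polynomial in the input length and $1/\alpha$.*

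*Proof.* Every language in PSPACE has a public-coin interactive proof with perfect completeness and soundness error at most $1/2$ [19]. Express acceptance by a 3-CNF formula whose auxiliary variables the prover sets last. Apply the gadget of [20], which replaces each clause by ten clauses of at most two literals, using one new variable that is also set last. The best choice of that variable satisfies seven of the ten if the original clause is true, and six otherwise.

We obtain a game in which $q\ge2$ variables are set in order, each by a player or by a fair coin. There are $J$ clauses and a known integer $a$ such that every assignment violates at least $a$ clauses. On a yes-instance, the player can always achieve exactly $a$. On a no-instance, the expected number is at least $a+1/2$.

*The route.* Use $K=2q+1$ cells: one per literal, and a dummy cell $K$ that is never written. Put $K$ spare relays downstream of each cell. A round now has $T=H$ slots, one for each link in order.

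Since $B=T=\lambda_O$, a maximal run of deliveries in $y$ consecutive rounds saves $yT$ outage slots and starts one outage period. So the cost falls by $T$ for each *pair*, meaning two consecutive rounds that both deliver. For this proof, redefine
$$u=10H^2,\quad p=uJ,\quad U=(2q+1)p,\quad\kappa=2U,\quad M=U\kappa KH,\quad\lambda_E=T/M.$$
The nonzero power levels are $1$, $p$ and $\kappa$. A pair is worth $M$ units of energy.

*An OR window.* For cells $i<j$, the window has five blocks, of $K$, $K$, $K-1$, $1$ and $2$ rounds. Backhaul links are offered at power $\kappa$ in every round, with three exceptions.

- Link $1$ is never offered.
- The inner link of cell $j$ is offered only in rounds $2,\dots,K-j+1$ of block 1.
- The inner link of cell $i$ is offered only in rounds $2,\dots,K-i$ of block 2, and in block 5.

If the window is live, the last hop is offered at power $1$ in blocks 3 and 5.

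Suppose every cell holds one packet, with bits $b$. From this configuration, or one behind it, block 3 delivers at most $K-2+b_i$ packets. The whole window delivers at most $K-1+b_j$. Delivering in only one block thus gives at most $K-3+b_i$ pairs, and delivering in both gives at most $K-3+b_j$. The number of pairs is therefore at most
$$K-3+\max\{b_i,b_j\}.\tag{6}$$

From the stated configuration, (6) is attained with energy at most $\kappa KH$. In block 1, first clear the front of cell $j$. Then move packets across its inner link, one per offered round, and park them in the spare relays. Do the same for cell $i$ in block 2. Deliver $K-2+b_i$ packets consecutively in block 3. If $b_i=0$ and $b_j=1$, deliver the other two in block 5.

*A period.* It begins with three parts at power $1$.

1. For $H$ rounds all backhaul links are offered, which allows the relays to be filled.
2. For $H-1$ rounds all links but link $1$ are offered, which allows the relays to be drained in one run.
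3. In the $r$-th of $K$ further rounds, the links from the server to the rear of cell $r$ are offered.

The variables are then taken in order. For a coin variable, the last hop's channel first displays the coin. The inner links of the variable's two cells are offered once, at power $p$. A player's variable is followed by a window on its two cells. A coin variable is followed by two windows, each pairing one of its cells with cell $K$. Only the one matching the coin is eligible to be live. These windows have weight $2p$.

Finally, each clause has a window of weight $u$. A clause with one literal uses cell $K$ as its second cell.

An eligible window is live with probability equal to its weight divided by $M$, provided none was live earlier in the period. The eligible weights sum to $U$. The route is simple, and all its parameters are at most poly.

*The analysis.* Define the loss in a period as the energy plus $M$ times the shortfall in pairs. The shortfall is measured from $H-2$ in the drain and from $K-2$ in a live window. The average cost is a computable constant plus $\lambda_E$ times the loss per slot.

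Follow a policy along the channel path with no live window. Its *score* is $p$ times the number of writes, plus the weights of the eligible windows with neither cell written. The score is at most $2qp+U\le\kappa$.

Read off an assignment: a coin variable takes the coin's value, and a player's variable is true if its positive cell is written. This is a strategy in the game. A variable with exactly one write, which matches the coin if there is one, contributes $p$ to the score. Any other variable contributes at least $2p=p+uJ$. Hence
$$\text{score}\ge qp+u\cdot(\text{number of violated clauses}),\tag{7}$$
with equality when all variables are of the first kind.

Every point on this path is reached with probability at least $1-U/M$. If the policy misses a delivery in the drain, or moves a packet in a window on this path, it loses at least $\kappa$, which is at least the score. Otherwise the relays are empty after the drain. Counting offered slots then shows that each window starts behind the configuration given by the written bits, so (6) applies.

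In both cases the expected loss, given the coins, is at least $(1-U/M)\cdot\text{score}\ge\text{score}-1$. On a no-instance, (7) therefore gives an expected loss of at least $qp+u(a+1/2)-1$ in every period.

On a yes-instance, fill, drain, load, and write the winning strategy. The first three parts use energy at most $3H^2$. A live window uses expected energy at most $(U/M)\kappa KH=1$. So the expected loss is at most $qp+ua+3H^2+1$.

The two bounds differ by more than $1$, so the average costs differ by at least $1/\mathrm{poly}$. This proves the additive statement. The multiplicative one follows because the value is at most $1$, the cost of never transmitting. ∎

## IX. Lossy Links and Aperiodic Fading

The difficulty of implementing an optimal policy does not depend on exact periodicity or on lossless links.

**Theorem 4.** *Let $\mathcal L$ be the language of true quantified Boolean formulas, and take the route of Theorem 2 with $D=O(n)$ and $\lambda_O=0$. There is $\eta\ge2^{-\mathrm{poly}}$ with the following property. Change every transition and success probability by at most $\eta$, within the model of Section II, so that all transition probabilities are positive. Then the circuit bound of Theorem 2 holds for every optimal deterministic stationary policy of the perturbed route.*

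*Such policies therefore have no polynomial-size circuits unless $\mathrm{PSPACE}\subseteq\mathrm{P/poly}$.*

*Proof.* We first bound the effect of the initial buffer contents. Let $Y_e$ count deliveries plus packets between link $e$ and the client, with $Y_0=\infty$. Put $X=TY_H-l$, and let $\xi_e$ indicate success on link $e$. One slot applies the map
$$Y_e\leftarrow\min\{Y_e+\xi_e,\ Y_{e-1},\ Y_{e+1}+1\}\quad(e<H),$$
$$Y_H\leftarrow\min\{Y_H+\xi_H,\ Y_{H-1},\ \lfloor(X+B+1)/T\rfloor\},\qquad X\leftarrow\min\{X+1,\ TY_H\}.$$
This map is monotone. It commutes with adding $1$ to every $Y_e$ and $T$ to $X$. Any two initial conditions are within $H+B$ such additions of each other, and $X$ increases exactly in the slots without outage. So two copies with the same powers and outcomes differ in total cost by at most $C=2T(H+B)$, over any horizon.

Let $\pi$ be an optimal deterministic stationary policy for the perturbed route. Since the joint channel is irreducible, $\pi$ has a reachable recurrent state $\sigma$ whose channel component is the start of a cycle.

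For any $t$, no policy $\pi'$ beats the expected $t$-slot cost of $\pi$ from $\sigma$ by more than $2C$. Suppose one did. Simulate $\pi$ and copy its powers. Whenever the simulation visits $\sigma$ outside a deviation, deviate for $t$ slots by copying a simulation of $\pi'$ started at $\sigma$. Each deviation, together with the stretch after it, loses at most $2C$ through mismatched buffers. Deviations have positive expected frequency, so this would lower the average cost.

The perturbed and original routes can be coupled so that their expected $t$-slot costs, under any policy, differ by at most $t^2\eta\cdot\mathrm{poly}$. Compare $\pi$ with the policy that copies the powers of the best honest policy. By Lemma 5, the cost of $\pi$ from $\sigma$ on the original route is at most
$$E^*t/\mu+(1+t^2\eta)\,\mathrm{poly}.$$
If $\pi$ had expected cycle loss at least $\Lambda^*+\delta$ from every starting state, Lemma 5 would make this cost at least $(E^*+\delta/\tau)t/\mu-\mathrm{poly}$.

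Since $D=O(n)$, we have $\delta\ge2^{-\mathrm{poly}}$. The two bounds conflict for some $t\le2^{\mathrm{poly}}$ and $\eta=t^{-2}$. So some starting state has expected cycle loss below $\Lambda^*+\delta$, and the simulation in the proof of Theorem 2 applies. ∎

## X. Concluding Remarks

Pricing power removes the exponential dependence on the number of clients. With finite relay buffers and general Markov fading, no exact method removes the exponential dependence on the number of hops. This is so even for one stream of identical packets on links that never compete.

These are worst-case results, and the channels are designed for the purpose. They leave open the complexity for fixed or memoryless channels, approximation to constant accuracy, and approximation to inverse-polynomial accuracy when $\lambda_O=0$.
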